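# The Width of Universal Single-Layer Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One hidden layer makes a classical neural network universal. The corresponding theorem for quantum neural networks (QNNs) built from band-limited quantum perceptrons uses either many layers or unlimited bandwidth. This paper determines what universality costs when neither is available. A single layer pads a $d$-qubit sample to $n$ qubits, applies $e^{iA}$, and measures one qubit. The Fourier expansion of $A$ has degree at most $k\ge2$ and arbitrary real coefficients. For every fixed $k$, we show that: (i) approximating all binary measurements with error $\varepsilon\in[2^{-d},1/3]$ takes $n=\Theta\big((4^d\log(1/\varepsilon))^{1/(k+1)}\big)$ qubits; (ii) implementing almost all of them exactly takes $\Theta(4^{d/k})$ qubits; and (iii) on classical inputs, $d+1$ qubits suffice for any accuracy. For two-body interactions and constant error, the optimal width is therefore $\Theta(2^{2d/3})$. Such a layer has exponentially fewer weights than a measurement has degrees of freedom, and a layer of smaller order does essentially no better than guessing on a random task. The same construction realizes every $d$-qubit unitary, to constant error, by a time-independent two-local Hamiltonian on $O(2^{2d/3})$ qubits.

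## Introduction

Heidari, Grama, and Szpankowski (2022) model a quantum perceptron (QP) as a unitary $e^{iA}$ whose weights are the Fourier coefficients of $A$ in the Pauli basis. A bandwidth parameter $k$ limits the number of qubits in each Fourier mode. They show that, after padding with auxiliary qubits, every measurement can be implemented either by one QP of full bandwidth or by a deep network of bandwidth two. The classical theorem of Cybenko (1989) suggests a third option, in which both depth and bandwidth stay minimal and only the padding grows. We ask how much padding this takes.

Counting parameters suggests an answer. A layer on $n$ qubits has $\Theta(n^k)$ weights and a binary measurement on $d$ qubits has $4^d$ parameters, so one expects $n\approx4^{d/k}$. There are three difficulties with this argument: (i) the weights are unbounded, so one weight can hold arbitrarily many bits; (ii) rescaling $A$ can move the $2^n$ eigenphases of $e^{iA}$ densely through a torus, so the closure of the model has enough dimensions already at $n=2d$; and (iii) standard reductions to two-body interactions spend an auxiliary qubit on every term or gate, and so leave almost all available weights unused.

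We show that the correct exponent for approximation is $1/(k+1)$. On quantum data, each weight of an $n$-qubit layer is worth $\Theta(n)$ bits.

### Main Contributions

Our contributions are as follows: (i) we determine the width of a universal layer up to a factor depending only on $k$ (Theorem 1); (ii) we show that narrower layers fail on a random pair of orthogonal states, however large their weights (Theorem 2); (iii) we construct a layer of optimal width that reads a program from the digits of its own weights and applies any prescribed unitary (Theorem 3); (iv) we show that the parameter count is attained for exact implementation of almost all measurements (Theorem 4); and (v) we observe that the exponential width disappears if the data are classical or if polynomially many layers are allowed (Proposition 1 and Corollary 1).

### Related Results

That some finite width suffices follows from known tools. Clock Hamiltonians (Feynman 1986), perturbative gadgets (Kempe, Kitaev, and Regev 2006; Oliveira and Terhal 2008), and universal Hamiltonians (Cubitt, Montanaro, and Piddock 2018), applied gate by gate or term by term, give width $4^d\,\mathrm{poly}(d)$. Mooney et al. (2025) study the auxiliary qubits needed to remove time dependence from a given local protocol. Banchi, Pancotti, and Bose (2016) and Lewis et al. (2024) search numerically for static two-body implementations of small gates. Cui et al. (2025) show that evolution under constant-local Hamiltonians, for any length of time, is distinguishable from a Haar-random unitary on the whole system. This does not limit what a padded layer does to its input qubits. We know of no earlier superpolynomial lower bound on the padding for approximation with unbounded weights.

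The closest result to our lower bound is the one-query lower bound for unitary synthesis of Lombardi, Ma, and Wright (2024). Once the eigenbasis of $A$ is fixed, its eigenphases act as one oracle query, and our Lemma 1 is a Gaussian version of their spectral argument. In a QNN the eigenbasis is trainable too, and this changes the exponent. We count eigenbases by real algebraic geometry, in the tradition of Goldberg and Jerrum (1995). The resulting capacity of $\Theta(n^{k+1})$ bits matches that of a classical polynomial threshold unit (Baldi and Vershynin 2019).

Storing information in the digits of a weight is a known device, both for neural networks (Bartlett, Maiorov, and Meir 1998) and for Hamiltonians (Kohler et al. 2022). Our construction reads $\Theta(n)$ digits from each of $\Theta(n^k)$ weights, using $O(n)$ qubits in total and no increase in bandwidth.

## Model

### Single-Layer QNNs

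Let $\sigma^0,\dots,\sigma^3$ be the identity and the Pauli operators. A Hermitian operator on $n$ qubits has a Fourier expansion $A=\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s}$, with $\mathbf s\in\{0,1,2,3\}^n$ and $a_{\mathbf s}\in\mathbb R$. The *degree* of $\sigma^{\mathbf s}$ is the number of nonzero components of $\mathbf s$. Let $\mathcal B_k(n)$ be the real span of the strings of degree at most $k$. Its dimension is at most $(3n+1)^k$.

A *layer* of width $n$ and bandwidth $k$ is a unitary $e^{iA}$ with $A\in\mathcal B_k(n)$. This is the form $\exp\{i\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s}\}$ in which Heidari et al. write a single-layer network. We allow every mode of degree at most $k$, so the QPs act simultaneously and may overlap. With disjoint QPs, a readout qubit would depend on at most $k$ input qubits.

Throughout, $N=2^d$, $\|\cdot\|$ is the operator norm, and $J$ is the isometry that appends the appropriate number of qubits in state $|0\rangle$. The bandwidth $k\ge2$ is fixed. The constant $C$, which may change from line to line, and all implied constants depend only on $k$.

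### Universal Width

We identify a measurement $\{M_{+1},M_{-1}\}$ on $d$ qubits with the Hermitian contraction $O=M_{+1}-M_{-1}$. Let $Z$ be $\sigma^3$ on qubit $d+1$. A layer of width $n>d$ implements the measurement

$$O_A=J^\dagger e^{-iA}Ze^{iA}J.$$

Its *error* relative to $O$ is $\frac12\|O_A-O\|$, the largest difference in outcome probabilities over all input states. Let $n_k(d,\varepsilon)$ be the least width at which every $O$ can be implemented with error at most $\varepsilon$.

**Theorem 1.** *For $2^{-d}\le\varepsilon\le1/3$,*

$$n_k(d,\varepsilon)=\Theta\Big(\big(4^d\log(1/\varepsilon)\big)^{1/(k+1)}\Big).$$

The next two sections prove the lower and upper bounds.

## Limits of a Single Layer

We test the layer against the random matrix $G=\frac1N\sum_{\mathbf s}g_{\mathbf s}\sigma^{\mathbf s}$ on $d$ qubits, where the $g_{\mathbf s}$ are independent standard Gaussians. This is the Gaussian unitary ensemble, and it satisfies

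$$\mathbb E\,GXG=\tfrac{\operatorname{tr}X}{N}I,\qquad \mathbb E\operatorname{tr}G^4=2N+\tfrac1N,\qquad \mathbb E\|G\|\le C.$$

Let $\|X\|_2=(\operatorname{tr}X^2/N)^{1/2}$, the Euclidean norm of the Fourier coefficients of $X$. We use four standard facts.

- **(F1)** If $B=\sum_jg_jB_j$ with Hermitian $M\times M$ matrices $B_j$, then $\mathbb E\lambda_{\max}(B)\le\sqrt{2\|\mathbb EB^2\|\ln M}$ (Tropp 2015).
- **(F2)** If $X_1,\dots,X_K$ are 1-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jX_j\le\max_j\mathbb EX_j+\sqrt{2\ln K}$. This follows from Gaussian concentration.
- **(F3)** A subset $T$ of Euclidean space with $\mathbb E\sup_{x\in T}\langle g,x\rangle\le\omega$ can be covered by $\exp(C\omega^2/\delta^2)$ balls of radius $\delta$. This is Sudakov's inequality (Vershynin 2018).
- **(F4)** The zero set of a real polynomial of degree $D$ in $p$ variables has at most $(2D)^p$ connected components (Milnor 1964).

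### Eigenphases and Eigenbases

Put $M=2^n$. For an orthonormal basis $V$ of $\mathbb C^M$, let $\mathcal T_V$ be the set of all $J^\dagger U^\dagger ZUJ$ with $U$ unitary and diagonal in $V$. We first show that the $M$ free phases are of little use.

**Lemma 1.** *For every basis $V$, $\ \mathbb E\sup_{O\in\mathcal T_V}\operatorname{tr}(GO)\le\sqrt{2Nn}$.*

*Proof.* Let $V=(v_j)$, and write $J^\dagger v_j=r_ju_j$ with $r_j\ge0$ and $u_j$ a unit vector. Then $\sum_jr_j^2=N$. If $Uv_j=z_jv_j$, then $\operatorname{tr}(GO)=\langle\phi|B|\phi\rangle$, where

$$\phi_j=z_jr_j,\qquad B_{jl}=Z_{jl}\,\langle u_l|G|u_j\rangle,\qquad Z_{jl}=\langle v_j|Z|v_l\rangle.$$

The Hermitian matrix $B$ does not depend on the phases, and $\|\phi\|^2=N$. Hence the supremum is at most $N\lambda_{\max}(B)$. Moreover,

$$(\mathbb EB^2)_{jj'}=\sum_lZ_{jl}Z_{lj'}\,\mathbb E\langle u_{j'}|G|u_l\rangle\langle u_l|G|u_j\rangle=(Z^2)_{jj'}\frac{\langle u_{j'}|u_j\rangle}{N}.$$

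Since $Z^2=I$, we have $\mathbb EB^2=I/N$, and (F1) completes the proof. ∎

Next, we show that band-limited operators have few essentially different eigenbases. No bound on the weights or on the spectral gaps is needed.

**Lemma 2.** *There is a family $\mathcal V$ of bases with $\ln|\mathcal V|\le Cn^{k+1}$ such that every $O_A$, $A\in\mathcal B_k(n)$, lies within $1/N$ of $\bigcup_{V\in\mathcal V}\mathcal T_V$ in operator norm.*

*Proof.* Let $\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of $A$, and let $\chi_A(\lambda)=\det(\lambda I-A)$. When the spectrum is simple, the eigenprojectors are

$$\Pi_j(A)=\operatorname{adj}(\lambda_jI-A)/\chi_A'(\lambda_j).$$

Put $\zeta=1/(4M^3)$, and let $\Gamma$ be the set of odd multiples of $\zeta/2$ in $[-1,1]$. Note that $0,1\notin\Gamma$. Let $f$ range over the $2M^2$ functionals giving the real or imaginary part of a matrix entry. For $\tau\in\Gamma$, define

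$$F_{f,\tau}(A)=\prod_{j=1}^M\Big(f\big(\operatorname{adj}(\lambda_jI-A)\big)-\tau\chi_A'(\lambda_j)\Big).$$

Each factor is the same homogeneous polynomial of degree $M-1$, evaluated at $(\lambda_j,A)$. The product is symmetric in the eigenvalues, so it is a polynomial of degree at most $M^2$ in the weights of $A$.

Let $F$ be the product of all the $F_{f,\tau}$ and the discriminant of $\chi_A$. Its degree is $2^{O(n)}$. It does not vanish at $A=\sum_{j\le n}2^j\sigma^3_j$, which is diagonal with simple spectrum. Applying (F4) to the hypersurface $\{(A,t):tF(A)=1\}$ shows that $\{F\ne0\}$ has at most $\exp(Cn^{k+1})$ components. Choose a point $A'$ in each component and put its eigenbasis into $\mathcal V$.

On a component the spectrum is simple, and each $f(\Pi_j(A))\in[-1,1]$ is continuous and avoids $\Gamma$. It therefore varies by at most $\zeta$. Thus, for $A$ in the component of $A'$,

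$$\Big\|e^{iA}-\sum_je^{i\lambda_j(A)}\Pi_j(A')\Big\|\le M\cdot\sqrt2\,M\zeta\le\frac1{2N}.$$

This proves the claim when $F(A)\ne0$. Such $A$ are dense, so the general case follows by continuity. ∎

### Accuracy on a Random Task

Let $R$ be a uniformly random Hermitian operator on $d$ qubits with $R^2=I$ and $\operatorname{tr}R=0$. Draw a uniform label $y\in\{-1,1\}$ and prepare $\rho_y=(I+yR)/N$. The two states are orthogonal, so the optimal accuracy is one. A measurement $O$ has accuracy

$$\operatorname{acc}_R(O)=\frac12+\frac{\operatorname{tr}(RO)}{2N}.$$

**Theorem 2.** *For every $n>d$,*

$$\mathbb E_R\sup_{A\in\mathcal B_k(n)}\operatorname{acc}_R(O_A)\le\frac12+C\left(\sqrt{\frac{n^{k+1}}{4^d}}+\sqrt{\frac n{2^d}}\right).$$

*Proof.* Since $\|O\|_2\le1$ for every contraction, the supremum in Lemma 1 is a 1-Lipschitz function of $(g_{\mathbf s})$. The trace norm satisfies $\mathbb E\|G\|_1\le N$. Lemmas 1 and 2 and (F2) therefore give

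$$\mathbb E\sup_A\operatorname{tr}(GO_A)\le\sqrt{2Nn}+C\sqrt{n^{k+1}}+1.\tag{1}$$

Realize $R$ as the operator equal to $+1$ on the top $N/2$ eigenvectors of $G$ and to $-1$ on the others. By unitary invariance, $R$ has the required distribution and $\mathbb E[G\mid R]=\alpha R$, where $\alpha=\mathbb E\operatorname{tr}(GR)/N$.

If $\mu$ is a median of the eigenvalues, then $\operatorname{tr}(GR)=\|G-\mu I\|_1$ and $N|\mu|\le|\operatorname{tr}G|+\|G-\mu I\|_1$. Hence

$$\|G\|_1\le2\operatorname{tr}(GR)+|\operatorname{tr}G|.$$

Hölder's inequality gives $\mathbb E\|G\|_1\ge(\mathbb E\operatorname{tr}G^2)^{3/2}/(\mathbb E\operatorname{tr}G^4)^{1/2}\ge2N/3$, while $\mathbb E|\operatorname{tr}G|\le1\le N/2$. Thus $\alpha\ge1/12$. By Jensen's inequality, $\alpha\,\mathbb E\sup_A\operatorname{tr}(RO_A)$ is at most the left side of (1). ∎

*Proof of the lower bound in Theorem 1.* Let $n=n_k(d,\varepsilon)$. Every task above can be solved with accuracy at least $2/3$. By Theorem 2, either $N^2\le Cn^{k+1}$ or $N\le Cn$. In both cases,

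$$N^2\le Cn^{k+1}.\tag{2}$$

It remains to gain the logarithm. If $n\ge N^{3/4}$, then $n^{k+1}\ge N^{9/4}$, which suffices because $\varepsilon\ge1/N$.

Otherwise, put $\delta=N^{-1/8}$. By Lemma 1 and (F3), each $\mathcal T_V$ is covered by $\exp(CN^2)$ balls of radius $\delta$ in $\|\cdot\|_2$. By Lemma 2, (2), and universality, all Hermitian contractions are then covered by $\exp(Cn^{k+1})$ balls of radius

$$r=\delta+1/N+2\varepsilon\le4\varepsilon^{1/8}.$$

For an absolute constant $C_0$, the matrix $G/C_0$ is a contraction with probability at least $1/2$. Bounding the Gaussian density by its maximum shows that it lies in any given ball of radius $r$ with probability at most $(\sqrt e\,C_0r)^{N^2}$. Therefore

$$\tfrac12\le\exp(Cn^{k+1})\,\big(C\varepsilon^{1/8}\big)^{N^2}.$$

Taking logarithms and using (2) again yields $N^2\ln(1/\varepsilon)\le Cn^{k+1}$. ∎

## A Universal Layer of Optimal Width

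The construction has three parts: (i) one auxiliary qubit tests a whole polynomial equation, however many coefficients it has; (ii) a small clock runs an exponentially long loop; and (iii) the loop finds each stored word by trying all candidates, and executes it.

### Equality Tests

We say that a sequence of Hermitian operators $H_\nu$, possibly on more qubits, *simulates* $H$ if $e^{iH_\nu}J\to Je^{iH}$. Simulations compose. We verify them with Duhamel's inequality: for Hermitian $H,H'$ and any linear map $W$,

$$\|e^{iH'}W-We^{iH}\|\le\|H'W-WH\|.\tag{3}$$

Write $[Q]$ for the projector onto the kernel of $Q$. The next lemma is a variant of the mediator gadgets of Oliveira and Terhal (2008).

**Lemma 3.** *Let $H_0\in\mathcal B_k(n)$, $Q_j\in\mathcal B_{k-1}(n)$, and $c_j\in\mathbb R$. Then $H_0+\sum_{j=1}^mc_j[Q_j]$ is simulated by operators in $\mathcal B_k(n+m)$.*

*Proof.* We remove one projector at a time. Write the operator as $H+c[Q]$ with $c\ne0$. For large $\nu$, the operator $K=\nu Q-I/c$ is invertible, and $-K^{-1}\to c[Q]$ as $\nu\to\infty$. It thus suffices to simulate $H-K^{-1}$ for fixed $\nu$. Add one qubit and set

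$$H'=H\otimes I+\mu^2K\otimes|1\rangle\langle1|+\mu I\otimes\sigma^1,\qquad W=I\otimes|0\rangle-\mu^{-1}K^{-1}\otimes|1\rangle.$$

The new terms have degree at most $k$. Direct multiplication gives

$$H'W=(H-K^{-1})\otimes|0\rangle-\mu^{-1}HK^{-1}\otimes|1\rangle=W(H-K^{-1})+O(1/\mu).$$

Since $W\to J$ as $\mu\to\infty$, the claim follows from (3). ∎

Two identities extend the lemma. If $Q$ and $Q'$ commute, then $[Q][Q']=[\nu Q+Q']$ for large $\nu$. If $P=P_1\cdots P_r$ is a Pauli string of degree $r$, then

$$P=\sum_{j=0}^r(-1)^j[S-jI],\qquad S=\sum_{a=1}^r\frac{I-P_a}2.\tag{4}$$

A *test* is a real polynomial $Q$ of degree at most $k-1$ in computational-basis bits, and it *passes* when $Q=0$. A conjunction of tests is a test. So is any condition prescribing the values of some bits, since the number of mismatches has degree one. If a Hermitian $X$ acts on at most four qubits not occurring in $Q$, the two identities express $[Q]\otimes X$ as a real combination of $O(1)$ projectors of the kind in Lemma 3.

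A *gate* is a unitary $[Q]\otimes u+(I-[Q])\otimes I$, where $Q$ is a test and $u$ acts on at most two other qubits.

### Running a Loop in One Layer

We combine a Feynman clock with the state transfer mechanism of Casaccino et al. (2009).

**Lemma 4.** *Let $L=\sum_{c=0}^{2^b-1}|c\rangle\langle c|\otimes L_c$ be a circuit of $\ell$ gates in which the $b$ counter bits occur only in tests. For every $\eta>0$, there are an operator $A$ of degree at most $k$, on the qubits of $L$ and $O(\ell+b)$ others, and a unit vector $\xi$ such that*

$$\big\|e^{iA}J-(L_{2^b-1}\cdots L_1L_0)\otimes|\xi\rangle\big\|\le\eta.$$

*Here $J$ appends both the counter and the other qubits.*

*Proof.* Append $b$ multiply controlled NOT gates that increment the counter modulo $2^b$. Call the resulting gates $U_1,\dots,U_{\ell'}$. Introduce clock qubits $0,\dots,\ell'$, exactly one of which will be excited. Let $\gamma_{j,j'}=|1\rangle\langle0|_j\otimes|0\rangle\langle1|_{j'}$, and let $\Pi$ project onto counter value zero. Define

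$$F=\sum_{j=1}^{\ell'}\gamma_{j,j-1}\otimes U_j+\gamma_{0,\ell'}\otimes(I-\Pi),$$

$$H=F+F^\dagger+\lambda\big(|1\rangle\langle1|_0+|1\rangle\langle1|_{\ell'}\big)\otimes\Pi.$$

Let $W_0$ append the clock in position zero and the counter with value zero. Put $W_t=F^tW_0$ for $0\le t\le T=2^b(\ell'+1)-1$. These maps are isometries with mutually orthogonal ranges, because the clock and counter are in a different basis state for each $t$. The last one, $W_T$, applies $L_{2^b-1}\cdots L_0$.

We have $F^\dagger W_t=W_{t-1}$ for $t\ge1$, and $F^\dagger W_0=FW_T=0$. The last term of $H$ equals $\lambda$ on the ranges of $W_0$ and $W_T$ and vanishes on the others. Hence $H$ acts on the index $t$ as the adjacency matrix of a path, with potential $\lambda$ at both ends.

This tridiagonal matrix has simple spectrum and commutes with reversal of the path. As $\lambda\to\infty$, its top even and top odd eigenvectors tend to $(|0\rangle\pm|T\rangle)/\sqrt2$. Let $\Delta\ne0$ be the difference of their eigenvalues. For large $\lambda$, the map $e^{i\pi H/\Delta}W_0$ is within $\eta/2$ of a phase times $W_T$.

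Finally, $\pi H/\Delta$ is a sum of $O(\ell')$ terms $[Q]\otimes X$ as above, so Lemma 3 simulates it with $O(\ell')$ further qubits. Conjugating by $\sigma^1$ on clock qubit zero makes the initial padding all zeros and preserves the degree. ∎

### Reading a Program from the Weights

**Theorem 3.** *Let $U$ be a unitary on $d$ qubits and $2^{-d}\le\varepsilon\le1/3$. For some $n=O\big((4^d\log(1/\varepsilon))^{1/(k+1)}\big)$, there are $A\in\mathcal B_k(n)$ and a unit vector $\xi$ with $\|e^{iA}J-U\otimes|\xi\rangle\|\le\varepsilon$.*

*Proof.* **Rounding.** Write $U=e^{iH}$ with $\|H\|\le\pi$, and put $\delta=\varepsilon/(16N)$. Round each Fourier coefficient of $H$, independently and without bias, to one of the two nearest multiples of $\delta$. This gives $\hat H=\delta\sum_{\mathbf s}u_{\mathbf s}\sigma^{\mathbf s}$ with integers $u_{\mathbf s}$.

Every unit vector satisfies $\sum_{\mathbf s}\langle\psi|\sigma^{\mathbf s}|\psi\rangle^2=N$. By Hoeffding's inequality,

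$$\mathbb P\big(|\langle\psi|\hat H-H|\psi\rangle|>2\delta N\big)\le2e^{-8N}.$$

A union bound over a $1/4$-net of the unit sphere, of size at most $9^{2N}$, yields a rounding with $\|\hat H-H\|\le4\delta N=\varepsilon/4$. Fix it. By Cauchy–Schwarz, $\delta\sum_{\mathbf s}|u_{\mathbf s}|\le N\|\hat H\|_2\le4N$. The average of the $|u_{\mathbf s}|$ is thus at most $64/\varepsilon$.

Let $r$ be the least power of two exceeding $64N^2/\varepsilon$, and put $S=\prod_{\mathbf s}e^{i\delta u_{\mathbf s}\sigma^{\mathbf s}/r}$. The first-order Trotter bound gives $\|S^r-e^{i\hat H}\|\le(4N)^2/r$. Hence $\|S^r-U\|\le\varepsilon/2$.

**The program.** We use a $2d$-bit register holding $\mathbf s$ and a binary register holding an exponent $h$, both initially zero. The range of $h$ is $O(d)$ and exceeds the bit length of every $|u_{\mathbf s}|$. There are six instructions, each encoded in three bits:

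- IDLE, encoded as $000$, does nothing.
- NEXT increments $\mathbf s$ modulo $4^d$.
- UP and DOWN cyclically increment and decrement $h$.
- PLUS and MINUS apply $\exp(\pm i2^h\delta\sigma^{\mathbf s}/r)$ to the data.

For each $\mathbf s$, scan the binary digits of $|u_{\mathbf s}|$ from the least significant. At each digit, emit PLUS or MINUS, according to the sign of $u_{\mathbf s}$, if the digit is one, and then emit UP. After the scan, return $h$ to zero with DOWN instructions and emit NEXT. This program applies $S$ and restores both registers. By concavity of the logarithm, its length is at most

$$\sum_{\mathbf s}\big(3\lceil\log_2(1+|u_{\mathbf s}|)\rceil+1\big)=O\big(N^2\log(1/\varepsilon)\big).$$

Pad it with IDLE to length $m^{k+1}$, where $m$ is the smallest possible power of two. Cut it into $m^k$ consecutive words of $m$ instructions, and regard these as $3m$-bit integers $w_{j_1,\dots,j_k}$, indexed lexicographically by $0\le j_a<m$.

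**The loop.** The counter has fields $(t,j_1,\dots,j_k,v,q)$, from most to least significant. Here $t<r$ counts repetitions, $(j_1,\dots,j_k)$ is an address, $v<2^{3m}$ is a candidate word, and $q<m$ is a position in that word. Algorithm 1 is the loop body. All its work qubits start at zero.

> **Algorithm 1: Test and execute**
>
> 1. For $2\le a\le k$ and $0\le l<m$, flip the bit $x_{a,l}$ if $j_a=l$.
> 2. For each $0\le j<m$, flip a flag if $j_1=j$ and
> $$\sum_{l_2,\dots,l_k}w_{j,l_2,\dots,l_k}\,x_{2,l_2}\cdots x_{k,l_k}-v=0.$$
> 3. If the flag is set, copy instruction $q$ of $v$ into a three-bit register.
> 4. Execute the instruction in that register.
> 5. Undo Steps 3, 2, and 1.

The equation in Step 2 is a test, since $v$ is linear in its bits. This step therefore consists of only $m$ gates, although it holds the entire program. Steps 1 and 3 take $(k-1)m$ and $3m$ gates.

Step 4 takes $O(d)$ gates. This is clear for the increments and decrements. For a rotation, first write the eigenvalue of $\sigma^{\mathbf s}$ into a work qubit. To do so, for each $a\le d$ and $\beta\in\{1,2,3\}$, apply

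$$\tfrac12(I+\sigma^\beta)\otimes I+\tfrac12(I-\sigma^\beta)\otimes\sigma^1$$

to data qubit $a$ and the work qubit, conditioned on $s_a=\beta$. Then apply $\exp(\pm i2^h\delta\sigma^3/r)$ to the work qubit, using one gate for each of the two instructions and each value of $h$. Finally, uncompute the work qubit.

The flag is set exactly when $v=w_{j_1,\dots,j_k}$. As the counter runs through its range, each word is therefore executed once per repetition, in order, and all other rounds are idle. The loop applies $S^r$ and restores every work register.

The numbers of gates and qubits, including the counter, are $O(m+d)=O(m)$. Lemma 4 with $\eta=\varepsilon/2$ completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Given a Hermitian contraction $O$, define on $d+1$ qubits

$$H(O)=\tfrac12\arccos(O)\otimes\sigma^2.\tag{5}$$

Then $J^\dagger e^{-iH(O)}Ze^{iH(O)}J=O$. Theorem 3, applied to $e^{iH(O)}$, gives a layer with $\|O_A-O\|\le2\varepsilon$. ∎

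## Discussion and Analysis

### Exact Implementation

The weights in Theorem 3 depend discontinuously on the target. For exact implementation we need a continuous construction. The following lemma replaces every Pauli string on a block of qubits by a single-qubit proxy.

**Lemma 5.** *Write $H=H_I+\sum_PP\otimes H_P$, where $P$ ranges over the nonidentity Pauli strings on a block of $b$ qubits, and $H_I,H_P$ act outside the block. Add one qubit for each $P$, and let $X_P$ be $\sigma^1$ on it. Let $\kappa_\tau$ be the least eigenvalue of*

$$K_\tau=\sum_P\big(|1\rangle\langle1|_P+\tau X_PP\big).$$

*Then $H$ is simulated by operators of the form*

$$\lambda(K_\tau-\kappa_\tau I)+B,\qquad B=H_I-\frac1{2\tau}\sum_PX_P\otimes H_P.$$

*Proof.* Take a Pauli string $P'$ on the block and multiply it by $\sigma^3$ on every added qubit whose label anticommutes with $P'$. The resulting operators commute with $K_\tau$ and satisfy the relations of the $b$-qubit Pauli group. Every eigenspace of $K_\tau$, on the block and its proxies, therefore has dimension divisible by $2^b$.

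At $\tau=0$, the lowest level has multiplicity $2^b$ and gap one. It follows that this level does not split for small $\tau$. First-order perturbation theory gives an isometry onto it of the form

$$W=J-\tau\sum_PX_PPJ+O(\tau^2).$$

Consequently, $W^\dagger X_PW=-2\tau P+O(\tau^2)$ and $W^\dagger BW=H+O(\tau)$.

Fix $\tau$, and put $W'=W-\lambda^{-1}(K_\tau-\kappa_\tau I)^+BW$, where $+$ denotes the pseudoinverse. Then

$$\big(\lambda(K_\tau-\kappa_\tau I)+B\big)W'=WW^\dagger BW+O(1/\lambda)=W'(W^\dagger BW)+O(1/\lambda).$$

Apply (3), choosing first $\tau$ small and then $\lambda$ large. ∎

**Theorem 4.** *At some width $n=O(4^{d/k})$, every measurement with $\|O\|<1$ equals $O_A$ for some $A\in\mathcal B_k(n)$. Conversely, if $(3n+1)^k<4^d$, the exactly implementable measurements have Lebesgue measure zero.*

*Proof.* The converse holds because $A\mapsto O_A$ is then a smooth map into a space of larger dimension.

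For the construction, start from $H(O)$ in (5). Split its $d+1$ qubits into $k$ blocks of size at most $b=\lceil(d+1)/k\rceil$, and apply Lemma 5 to each block in turn. This adds $O(4^b)$ qubits. The part depending on $O$ now acts only on proxies and has degree at most $k$. The only other terms of degree above one are the $O(4^b)$ terms $X_PP$.

Next, split each block into two halves and apply Lemma 5 to each half. The old terms $X_PP$ become strings of degree at most three. This adds $O(2^b)$ qubits and $O(2^b)$ strings of degree at most $b+1$. By (4) and Lemma 3, all these strings can be simulated with $O(4^b+b2^b)$ further qubits. The total width is $O(4^{d/k})$.

The error estimates in Lemmas 3 and 5 are uniform when the operator called $H$ there ranges over a bounded set, and the terms removed by Lemma 3 do not depend on $O$. The parameters $\tau,\lambda,\nu,\mu$ can therefore be chosen independently of $O$. Each step is then affine in $H(O)$. For every $\eta>0$, we obtain a continuous map $O\mapsto A(O)\in\mathcal B_k(n)$ with $\|O_{A(O)}-O\|\le\eta$ for all contractions $O$.

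Given $\|O_0\|<1$, take $\eta=1-\|O_0\|$. The continuous map

$$O\longmapsto O_0+O-O_{A(O)}$$

sends the closed ball of radius $\eta$ about $O_0$ into itself. By Brouwer's theorem it has a fixed point, and there $O_{A(O)}=O_0$. ∎

In particular, $n_k(d,\varepsilon)=O(4^{d/k})$ for all $\varepsilon>0$, so some lower limit on $\varepsilon$ in Theorem 1 is necessary.

### Classical Data and the Role of Depth

Lemma 1 shows that free eigenphases help little on quantum data. On classical data they are enough for universality. The argument is the familiar irrational winding of a torus, used for classical networks by Yarotsky (2021), among others.

**Proposition 1.** *For any real angles $\theta_0,\dots,\theta_{N-1}$, the unitary $\sum_x|x\rangle\langle x|\otimes e^{i\theta_x\sigma^1}$ is a limit of layers of width $d+1$ and bandwidth two.*

*Proof.* The operator $D=\sum_xx|x\rangle\langle x|$ has degree one. For $u>0$, take

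$$A=t\big((uI+D)\otimes\sigma^1+I\otimes\sigma^3\big).$$

On input $x$, the layer acts on the last qubit within $1/u$ of $e^{it\omega_x\sigma^1}$, uniformly in $t$, where $\omega_x=\sqrt{(u+x)^2+1}$. The real-analytic functions $u\mapsto\omega_x$ are linearly independent, since their branch points $-x\pm i$ are distinct. Their values are thus rationally independent for all but countably many $u$. Choose such a $u$ large. By Kronecker's theorem, $(t\omega_x)_x$ comes arbitrarily close to $(\theta_x)_x$ modulo $2\pi$. ∎

Taking $\theta_x=\pi f(x)/2$ computes any Boolean function $f$ with one padding qubit. Taking $\theta_x=\pi f(x)$ gives the phase oracle for $f$.

The second choice connects deep QNNs to the unitary synthesis problem. A recent preprint (OpenAI 2026) proves that, for every $d$, there is an oracle circuit with $\mathrm{poly}(d)$ qubits, one- and two-qubit gates, and queries that approximates any $d$-qubit unitary channel within diamond norm $1/2$, given a suitable Boolean oracle. Berry et al. (2026) reduce the number of queries to $O(d)$. Only the following corollary relies on this result.

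**Corollary 1.** *Products of $\mathrm{poly}(d)$ layers of bandwidth two and width $\mathrm{poly}(d)$ implement every binary measurement on $d$ qubits with error at most $1/3$. A single layer requires width $\Theta(2^{2d/3})$.*

*Proof.* Synthesize $e^{iH(O)}$ by the oracle circuit, which changes outcome probabilities by at most $1/4$. Each elementary gate is one layer. Each query is a phase oracle between Hadamard gates, and Proposition 1 approximates that oracle by one layer as accurately as desired. The second statement is Theorem 1. ∎

### Size of the Weights

Our constructions use very large weights, and optimal width requires them. Suppose all weights are at most $B\ge1$ in absolute value. A grid of mesh $1/(Cn^k)$ approximates every layer to a small constant and has at most $\exp(Cn^k\log(nB))$ points. By (F2) and the proof of Theorem 2, universality with error $1/3$ then forces $4^d\le Cn^k\log(nB)$. At width $n=O(4^{d/(k+1)})$, this means $B\ge2^{\Omega(n)}$. The upper bounds therefore describe expressive power and are not proposals for hardware.

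## Concluding Remarks

We determined how much padding makes one band-limited layer universal. Approximation with constant error takes $\Theta(4^{d/(k+1)})$ qubits, exact implementation of almost every measurement takes $\Theta(4^{d/k})$, and classical data need only one padding qubit. Three questions remain open: (i) the optimal width for errors far below $2^{-d}$; (ii) whether Theorem 4 extends to all measurements with $\|O\|=1$, which include the projective ones; and (iii) the least number of layers for which polynomial width suffices.
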